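# On the number of terms of a quasiconvex fractional function which is not pseudoconvex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Carosi proved that the ratio of a quadratic and an affine function is [strictly] pseudoconvex on its halfspace whenever it is [strictly] quasiconvex there. We determine, up to a constant factor, how many terms are needed to break this equivalence. For every fixed $d\ge 6$, a strictly quasiconvex ratio of polynomials of degree at most $d$ in $n$ variables which is not strictly pseudoconvex has at least $c_dn^3$ monomials, and the order $n^3$ is attained. For affine denominators on the whole halfspace, and functions with no direction of constancy, the same bound holds without strictness. Below that bound such functions satisfy a quantitative form of pseudoconvexity with a constant depending only on $d$. With $10n^3$ monomials in a numerator of degree 12, recognizing pseudoconvexity is coNP-hard even when strict quasiconvexity is guaranteed.

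**Keywords** Generalized Convexity, Fractional Programming, Sparse Polynomials, Lower Bounds

**AMS Math. Subj. Class.** 90C26, 90C32, 26B25

## 1 Introduction

Objectives that measure efficiency are usually ratios, and they are seldom convex [13]. Quasiconvexity gives convex sublevel sets, but pseudoconvexity is needed to conclude that a critical point is optimal. It is therefore useful to know when the first property implies the second.

Cambini and Carosi [5, Theorems 4 and 5] proved this implication, and its strict version, for a quadratic function divided by an affine one, on the halfspace where the denominator is positive (see also [4]). Beyond degree two, Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] described the quasiconvex polynomials of odd degree and proved that both properties are NP-hard to recognize for quartics. In another direction, Debreu and Koopmans [8] and Crouzeix and Lindberg [7] showed that quasiconvexity is very restrictive for sums of functions of disjoint groups of variables.

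A quadratic function has low degree, and its variables interact only in pairs. We show that in high dimension the second feature is enough, whatever the fixed degree. For every $d$ there is a number $M(d)$ with the following property: if a ratio of polynomials of degree at most $d$ is strictly quasiconvex but not strictly pseudoconvex on an open convex set, then *among any $M(d)$ variables there are three which occur in a common monomial*. Such a ratio therefore has at least $c_dn^3$ monomials, in every affine system of coordinates. Our value of $M(d)$ is very large in general, but 120 suffices for $d\le 9$.

We then return to the setting of [5], with an affine denominator and the whole halfspace as domain. There strictness can be replaced by the absence of directions of constancy, and the conclusion becomes quantitative.

In the last section we show that the exponent 3 is exact, and that at this order of size it is hard to decide whether a strictly quasiconvex ratio of degree 12 is pseudoconvex.

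## 2 Preliminary Results

Throughout, $C$ is an open convex set and $d\ge6$ is an integer. We write $|z|$ for the Euclidean norm, $e_a$ for the coordinate vectors, and $\|h\|$ for the sum of the absolute values of the coefficients of a polynomial $h$.

A function is *quasiconvex* if its sublevel sets are convex, and *strictly quasiconvex* if in addition it is constant on no segment. Pointwise limits of quasiconvex functions are quasiconvex. A differentiable function is [*strictly*] *pseudoconvex* if $f(z')<f(z)$ [$f(z')\le f(z)$, $z'\ne z$] implies $\nabla f(z)^T(z'-z)<0$.

We use the following terms.

- A critical point is *spurious* if it is not a global minimizer.
- The *leading form* of an analytic function $f$ at $z_0$ is the first nonzero homogeneous part of the Taylor series of $f-f(z_0)$. Its degree is the *order* of $f$ at $z_0$.
- A vector $v\neq0$ is a *direction of constancy* if $\partial_vf\equiv0$.
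- Distinct variables are *linked* in a polynomial if they all occur in one of its monomials. Equivalently, the mixed partial derivative with respect to them is not identically zero.

We need two known results.

**Theorem 1** ([2, 6]) *Let $f$ be differentiable and quasiconvex on $C$. If $f(z')\le f(z)$, then $\nabla f(z)^T(z'-z)\le0$. The last inequality is strict if $f(z')<f(z)$ and $\nabla f(z)\ne0$. Hence $f$ is pseudoconvex if and only if it has no spurious critical point.*

A strictly quasiconvex function with no spurious critical point is strictly pseudoconvex: apply pseudoconvexity to $z$ and the midpoint of $[z,z']$.

**Theorem 2** ([1]) *A polynomial of odd degree which is quasiconvex on $\mathbb R^n$ has the form $h(\xi^Tz)$, where $h$ is a monotone polynomial in one variable.*

**Lemma 1** *Let $f$ be analytic and quasiconvex on $C$, and constant on a whole line contained in $C$, with direction $v$. Then $\partial_vf\equiv0$.*

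*Proof.* Assume that $f$ is not constant, and let $\lambda$ be its value on the line. The set $\{f\neq\lambda\}$ is dense in $C$, while the proper open convex subset $\{f<\lambda\}$ is not. Hence the open set $\{f>\lambda\}$ is nonempty.

Take $z$ in this set. For every $\mu>f(z)$, the open convex set $\{f<\mu\}$ contains $z$ and the line, so it contains $z+\mathbb Rv$. Thus $f(z+tv)\le f(z)$ for all $t$, and $\partial_vf(z)=0$. The result follows by analyticity. ■

**Lemma 2** *Let $z_0$ be a spurious critical point of an analytic quasiconvex function $f$. Then the leading form at $z_0$ is $(\xi^T(z-z_0))^k$, with $\xi\neq0$ and $k\ge3$ odd. Moreover, $f(z)<f(z_0)$ implies $\xi^T(z-z_0)<0$.*

*Proof.* Let $z_0=0$ and $f(0)=0$. The leading form $F(z)=\lim_{\varepsilon\downarrow0}\varepsilon^{-k}f(\varepsilon z)$ has degree $k\ge2$ and is quasiconvex on $\mathbb R^n$. By quasiconvexity of $f$, it is nonpositive on the nonempty open set $S=\{f<0\}$, so $F(e)<0$ for some $e$. If $k$ were even, we would have $F(e)=F(-e)<F(0)$, which is impossible.

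So $k$ is odd, and Theorem 2 gives $F=(\xi^Tz)^k$. Finally $\xi^Tz\le0$ on $S$, and the inequality is strict because $S$ is open. ■

The next lemma is the source of the lower bound. It says that two consecutive powers of $\nu^w$, for a seminorm $\nu$, cannot both be comparable to polynomials with few variables in each monomial. Averaging a polynomial into one variable goes back to Minsky and Papert [11], and the moment estimate is the classical argument of Kahane and Hoffmann-Jørgensen (see [10]).

We use Lévy's inequality [10]: the partial sums $S_1,\dots,S_m$ of independent symmetric random vectors satisfy
$$\Pr(\max_j\nu(S_j)\ge t)\le2\Pr(\nu(S_m)\ge t).$$

**Lemma 3** *Let $k\ge3$ and $w\ge2$ be integers with $kw\le d$. Let $\nu$ be a seminorm on $\mathbb R^m$ with $\nu(e_a)=1$ for all $a$, and let $A_{k-1},A_k$ be polynomials such that*
$$8^{-d}\,\nu(y)^{jw}\le A_j(y)\le 8^{d}\,\nu(y)^{jw}\qquad(y\in\mathbb R^m,\ j=k-1,k).\tag{1}$$
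*If $m>d^{7d^3}$, then some $k$ variables are linked in $A_{k-1}$ or in $A_k$.*

*Proof.* Suppose that no $k$ variables are linked in either polynomial. For $p\in[1/m,1]$, let $Y$ have independent coordinates, equal to $1$ and to $-1$ with probability $p/2$ each, and to $0$ otherwise. A monomial in $s$ distinct variables has expectation $0$ or $p^s$. Since $A_j(0)=0$, the functions
$$\alpha(p)=\mathbb E A_{k-1}(Y),\qquad\beta(p)=\mathbb E A_k(Y)$$
are polynomials of degree at most $k-1$ which vanish at $0$.

*Step 1: comparison of moments.* Let $\mu=\mathbb E\nu(Y)$ and $S_j=\sum_{a\le j}Y_ae_a$. We have $\Pr(Y\ne0)>1/2$, and the first nonzero partial sum has seminorm 1. Lévy's inequality therefore gives $\mu\ge1/4$.

By Jensen's inequality, $\mathbb E\nu(S_m-S_j)\le\mu$ for each $j$. Hence the probability that $\nu(S_l-S_j)\ge4\mu$ for some $l>j$ is at most $1/2$. Each step has seminorm at most 1, and $4\mu+1\le8\mu$. Conditioning on the first index at which $\nu(S_j)\ge 8\mu i$, we obtain by induction
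$$\Pr(\max_j\nu(S_j)\ge8\mu i)\le2^{-i}\qquad(i=0,1,\dots).$$
For every integer $s\ge1$ we have $\sum_{i\ge0}(i+1)^s2^{-i}\le s!\,2^{s+1}\le(4s)^s$, and so
$$\mu^s\le\mathbb E\nu(Y)^s\le(32s\mu)^s .$$

By (1), both $\alpha/\mu^{(k-1)w}$ and $\beta/\mu^{kw}$ lie between $8^{-d}$ and $(256d)^d$. Since $k\le d/2$ and $d\ge6$, we have $(2048d)^{dk}\le d^{3d^2}$. Therefore
$$d^{-3d^2}\le\frac{\alpha(p)^k}{\beta(p)^{k-1}}\le d^{3d^2}\qquad(1/m\le p\le1).\tag{2}$$

*Step 2: comparison of exponents.* Put $\rho=m^{1/d}>d^{7d^2}$, and divide $[1/m,1]$ into $d$ intervals whose endpoints have ratio $\rho$. Together, $\alpha$ and $\beta$ have fewer than $d$ complex roots. So the interior of one interval $[p_0,\rho p_0]$ contains the modulus of no root.

On $J=[2p_0,\rho p_0/2]$, the factor $|p-\zeta|$ given by a root $\zeta$ is within a factor 2 of $p$ if $|\zeta|\le p_0$, and of $|\zeta|$ otherwise. Let $i$ and $j$ count, with multiplicity, the roots of $\alpha$ and $\beta$ of modulus at most $p_0$. On $J$, the ratio in (2) is then within a factor $2^{2k^2}\le2^{d^2/2}$ of a constant multiple of $p^{ki-(k-1)j}$.

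Since $1\le j\le k-1$, the integer $ki-(k-1)j$ is not zero. Comparing the endpoints of $J$ gives $\rho/4\le d^{6d^2}2^{d^2}$, which contradicts $\rho>d^{7d^2}$. ■

## 3 Generalized Convexity of Sparse Ratios

We now consider functions
$$f(z)=\frac{P(z)}{R(z)},\qquad z\in C\subset\mathbb R^n,\tag{3}$$
where $P$ and $R$ are polynomials of degree at most $d$ and $R>0$ on $C$. We set
$$m(d)=d^{8d^3},\qquad M(d)=3m(d).$$
The next two lemmas, both in two variables, will show that a spurious critical point produces polynomials satisfying (1). The first is a Newton polygon argument.

**Lemma 4** *Let $\varphi(x,t)$ be analytic and quasiconvex near the origin, with $\varphi(0,0)=0$ and leading form $x^k$, where $k\ge3$ is odd. Write the order of $\varphi(0,\cdot)$ at $0$ as $kw$, with $w=\infty$ if $\varphi(0,\cdot)\equiv0$. Then $w$ is a positive even integer or $\infty$, and every Taylor monomial $x^it^j$ of $\varphi$ with $i<k$ satisfies $j\ge w(k-i)$.*

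*Proof.* The claim is clear if no monomial with $i<k$ occurs. Otherwise let $\omega>1$ be the least value of $j/(k-i)$ over these monomials. The polynomial
$$G(x,t)=\lim_{\varepsilon\downarrow0}\varepsilon^{-k\omega}\varphi(\varepsilon^\omega x,\varepsilon t)=x^k+\sum_{j=1}^kA_jx^{k-j}t^{j\omega}$$
is quasiconvex on $\mathbb R^2$. Some $A_j$ is nonzero, and $A_j=0$ unless $j\omega$ is an integer.

If $A_k=0$, then $G$ vanishes on the line $x=0$, so by Lemma 1 it does not depend on $t$. This is impossible. Hence $A_k\ne0$ and $\omega=w$.

A monic quasiconvex polynomial of odd degree in one variable is strictly increasing, so $G(-1,1)<G(0,1)$. Since $\nabla G(0,1)=(A_{k-1},kwA_k)\ne0$, Theorem 1 gives $A_{k-1}>0$. Thus $kw$ and $(k-1)w$ are integers, and so is $w$. Finally $\varphi(0,t)\ge0$ by Lemma 2. Hence $kw$ is even, and so is $w$. ■

We recall two inequalities for a polynomial $\pi$ of degree $k$ on an interval of length $L$ (see [3]). Chebyshev's states that $\max|\pi|\ge2(L/4)^k$ if $\pi$ is monic. Markov's states that $\max|\pi'|\le(2k^2/L)\max|\pi|$.

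**Lemma 5** *Let $k\ge3$ be odd, let $w\ge2$ be even, and let*
$$G(x,t)=x^k+\sum_{j=1}^kA_jx^{k-j}t^{jw}\tag{4}$$
*be quasiconvex on $\mathbb R^2$. Let $-g$ be the unique real root of $\pi=G(\cdot,1)$. Then $g\ge0$ and*
$$8^{-kw}g^j\le A_j\le8^{kw}g^j\qquad(j=k-1,k).$$

*Proof.* Lemma 2 gives $A_k\ge0$. If $A_k=0$, then $G=x^k$ by Lemma 1, and the claim is trivial. So let $A_k>0$. As $\pi$ is strictly increasing, $g>0$. Chebyshev's inequality on $[-g,0]$ gives
$$A_k\ge(g/4)^k.$$

The polynomial $G$ vanishes at $(-2^wg,2)$. For $0\le x\le g$, the point $(x,1)$ is the midpoint of this point and $(2x+2^wg,0)$. Hence $0\le\pi(x)\le(2^{w+1}g)^k$ on $[0,g]$. Together with Markov's inequality, this gives
$$A_k\le2^{(w+1)k}g^k,\qquad A_{k-1}\le2k^2\,2^{(w+1)k}g^{k-1}.$$

Theorem 1, applied to $z=(0,1)$ and $z'=(-2^wg,2)$, gives
$$2^wg\,A_{k-1}\ge kwA_k .$$
The stated bounds follow because $2k^2\le4^k\le2^{kw}$. ■

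The main results are all deduced from the following theorem.

**Theorem 3** *Let $m\ge m(d)$, and let $\varphi(x,y)=N(x,y)/R(x,y)$ be quasiconvex near the origin of $\mathbb R\times\mathbb R^m$, where $N,R$ are polynomials, $\deg N\le d$, $N(0)=0$ and $R(0)>0$. Suppose that:*

*i) the leading form of $\varphi$ is a positive multiple of $x^k$, with $k\ge3$ odd;*

*ii) $N(0,te_a)\not\equiv0$ for $a=1,\dots,m$.*

*Then some $k$ of the variables $y_1,\dots,y_m$ are linked in $N$.*

*Proof.* Rescale so that $R(0)=1$ and the leading form is $x^k$. By ii) and Lemma 4, $\varphi(0,te_a)$ has order $kw_a\le d$, with $w_a$ even. More than $d^{7d^3}$ of the $w_a$ have a common value $w$. We set the other variables equal to zero and write $m$ for the number that remain.

For every $y\in\mathbb R^m$ and small $t$, Lemma 2 and quasiconvexity give
$$0\le\varphi(0,ty)\le\max_a\varphi(0,mty_ae_a)=O(t^{kw}).$$
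Lemma 4, applied to $\varphi(x,ty)$ for every $y$, shows that $\varphi$ has no Taylor monomial $x^iy^\alpha$ with $wi+|\alpha|<wk$. Therefore the limit
$$F(x,y)=\lim_{\varepsilon\downarrow0}\varepsilon^{-kw}\varphi(\varepsilon^wx,\varepsilon y)=x^k+\sum_{j=1}^kA_j(y)x^{k-j}\tag{5}$$
exists and is quasiconvex on $\mathbb R^{1+m}$. Each $A_j$ is a form of degree $jw$. Since $R(0)=1$, replacing $\varphi$ by $N$ gives the same limit. Thus every monomial of $F$ is a monomial of $N$.

Let $-g(y)$ be the real root of the strictly increasing polynomial $F(\cdot,y)$. The set $\{F\le0\}=\{x\le-g(y)\}$ is convex, so $g$ is convex. Moreover $g\ge0$, $g(ty)=t^wg(y)$ and $g(e_a)>0$. Hence $\nu=g^{1/w}$ is absolutely homogeneous with a convex unit ball, that is, a seminorm. Rescaling each variable, we may assume $\nu(e_a)=1$.

Lemma 5, applied to $F(x,ty)$, gives (1). The conclusion follows from Lemma 3. ■

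We first treat the strict properties, on an arbitrary open convex set.

**Theorem 4** *Let $f$ in (3) be strictly quasiconvex on $C$, with a spurious critical point of order $k$. Then $k\ge3$, and every set of $M(d)$ variables contains $k$ variables which are linked in $P$ or in $R$.*

*Proof.* Let $z_0$ be the point and $\lambda=f(z_0)$. Take $\xi$ as in Lemma 2, and $e$ with $\xi^Te=1$. Divide the given variables into $m(d)$ disjoint triples. For each $a$, choose $v_a\ne0$ supported on the $a$-th triple, with $\xi^Tv_a=0$.

The function $f(z_0+xe+\sum_ay_av_a)-\lambda$ satisfies i) of Theorem 3. It satisfies ii) because $f$ is constant on no segment. Consequently
$$\partial_{v_{a_1}}\cdots\partial_{v_{a_k}}(P-\lambda R)\not\equiv0$$
for some distinct $a_1,\dots,a_k$. Expanding the directional derivatives, we find $k$ variables, one from each of these triples, which are linked in $P-\lambda R$. They are then linked in $P$ or in $R$. ■

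Now consider the setting of [5], with a numerator of degree at most $d$:
$$f(z)=\frac{P(z)}{\ell(z)},\qquad\ell(z)=b^Tz+b_0,\qquad X=\{z\in\mathbb R^n:\ell(z)>0\}.\tag{6}$$
The polynomial case $b=0$, $b_0>0$ is allowed.

**Theorem 5** *There is $\gamma_d>0$, depending only on $d$, with the following property. Let $f$ in (6) be quasiconvex on $X$ and have no direction of constancy. Suppose that there are $M(d)$ variables no three of which are linked in $P$. Then $f$ is pseudoconvex on $X$, and*
$$\nabla f(z)^T(z-z')\ge\gamma_d\,\bigl(f(z)-f(z')\bigr)\tag{7}$$
*for all $z,z'\in X$ such that $f(z')\le f(z)$ and $\frac12\le\ell(z')/\ell(z)\le2$.*

*Proof.* Inequality (7) implies pseudoconvexity. Indeed, if $f(z')<f(z)$, then $f\le f(z)$ on $[z,z']$, with equality at finitely many points. So (7) can be applied to a point of this segment close to $z$ with a smaller value than $f(z)$.

Suppose that no $\gamma_d$ exists. By Theorem 1, there is then a sequence of admissible functions and pairs, possibly in varying dimensions, with
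$$f(z')<f(z),\qquad\frac{\nabla f(z)^T(z-z')}{f(z)-f(z')}\to0 .$$
We omit the index of the sequence.

*Step 1: the line through $z$ and $z'$.* Put $e=z-z'$ and write
$$f(z+xe)-f(z)=\frac{h(x)}{1+\beta x},\qquad\beta=1-\frac{\ell(z')}{\ell(z)}\in[-1,\tfrac12].$$
Multiplying $f$ by a positive constant, assume $\|h\|=1$. Then $f(z)-f(z')\le2$, so $h'(0)\to0$. Also $h(0)=0$, and $h\le0$ on $[-1,0]$.

Along a subsequence, $\beta\to\beta_*$ and $h\to h_*\ne0$. The polynomial $h_*$ vanishes at $0$ to some order $k\ge2$, and it is negative for small $x<0$.

*Step 2: the other variables.* Divide the given variables into $m=m(d)$ disjoint triples. Choose $v_a\ne0$, supported on the $a$-th triple, satisfying the two linear conditions
$$b^Tv_a=0,\qquad\partial_e^{k-1}\partial_{v_a}P(z)=0 .$$
Then
$$f\Bigl(z+xe+\sum_ay_av_a\Bigr)-f(z)=\frac{N(x,y)}{1+\beta x}$$
is quasiconvex on the slab $(-1,1)\times\mathbb R^m$. Here $\deg N\le d$ and $N(x,0)=h(x)$. No monomial $x^{k-1}y_a$ occurs in $N$, and no three of the $y_a$ are linked in $N$.

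The line $z+\mathbb Rv_a$ lies in $X$, and $v_a$ is not a direction of constancy. By Lemma 1, $N(0,te_a)\not\equiv0$. We rescale $v_a$ so that this polynomial in $t$ has norm 1.

The norms $\|N\|$ are then bounded. Otherwise a subsequence of $N/\|N\|$ would converge to some $N_\infty\neq0$ vanishing on all the coordinate axes, with $N_\infty/(1+\beta_*x)$ quasiconvex on the slab. By Lemma 1 it would not depend on any $y_a$, so it would vanish identically.

*Step 3: the limit.* Along a subsequence, $N\to N_*$. The function $\varphi=N_*/(1+\beta_*x)$ is quasiconvex on the slab and satisfies ii) of Theorem 3. We have $\partial_x\varphi(0)=0$, and $\varphi(x,0)<0$ for small $x<0$. By Theorem 1, the origin is a spurious critical point.

By Lemma 2, the leading form is an odd power, at least the third, of a linear form $\xi_0x+\sum_a\xi_ay_a$ with $\xi_0>0$. Setting $y=0$ shows that the power is $k$. Since $x^{k-1}y_a$ does not occur in $N_*$, every $\xi_a$ with $a\ge1$ is zero. Thus i) of Theorem 3 also holds, and $k\ge3$ of the $y_a$ are linked in $N_*$. This is impossible, since no three are linked in any $N$. ■

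For $b=0$, inequality (7) applies to all pairs with $f(z')\le f(z)$. In particular $f$ is quasar-convex in the sense of [9] with respect to any minimizer, with a constant independent of the dimension and of the coefficients. The proof gives no numerical value for $\gamma_d$. The example $z_1^3$ shows that the assumption on directions of constancy cannot be dropped.

Theorems 4 and 5 lead to conditions which only require counting terms.

**Corollary 1** *Let $T$ be the total number of monomials of $P$ and $R$ in (3), and let $c_d=(dM(d))^{-3}$.*

*i) If $f$ is strictly quasiconvex and has a spurious critical point of order $k$, then $T\ge\bigl(n/(dM(d))\bigr)^k$.*

*ii) If $T<c_dn^3$, then $f$ is strictly quasiconvex on $C$ if and only if it is strictly pseudoconvex on $C$.*

*iii) Let $f$ in (6) have no direction of constancy, and let $P$ have fewer than $c_dn^3$ monomials. Then $f$ is quasiconvex on $X$ if and only if it is pseudoconvex on $X$. In that case (7) holds for the pairs specified in Theorem 5.*

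*Proof.* Write $M=M(d)$. We may assume $n>dM$, since otherwise i) is trivial and the hypotheses of ii) and iii) cannot hold.

Suppose that every set of $M$ variables contains a linked set of size $k$. By double counting, there are at least
$$\binom nk\Big/\binom Mk\ge(n/M)^k$$
linked sets of size $k$. A monomial accounts for at most $\binom dk\le d^k$ of them, so there are at least $(n/(dM))^k$ monomials.

With Theorem 4 this proves i), and ii) follows from $k\ge3$ and Theorem 1. In iii), the same count with $k=3$ shows that some $M$ variables contain no triple linked in $P$, so Theorem 5 applies. ■

The generalized convexity assumptions are invariant under affine changes of variables. The lower bounds therefore hold in every affine system of coordinates.

## 4 Particular cases

We first improve the constant in low degree. We then give two families which show how far Corollary 1 can be extended.

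### 4.1 Degree at most nine

Let $f$ in (3) be strictly quasiconvex, with $n\ge2$. By Lemmas 2 and 4, a spurious critical point of order $k$ requires degree at least $kw$ for some even $w\ge2$. So there is no such point in degree at most five, which is why we assumed $d\ge6$. Up to degree nine, only $k=3$, $w=2$ can occur, and a direct computation replaces Lemma 3.

**Theorem 6** *For $d\le9$, Theorems 3, 4, 5 and Corollary 1 hold with $m(d)=40$ and $M(d)=120$.*

*Proof.* It suffices to prove Theorem 3 with $m=40$. We first show that a quasiconvex polynomial (4) with $k=3$, $w=2$ satisfies
$$c^3\le A_3\le\tfrac{13}5c^3,\qquad\text{where } c=A_1/3.\tag{8}$$

Put $u=x+ct^2$, so that $G=u^3+\alpha ut^4+\beta t^6$ and $A_3=c^3+\alpha c+\beta$. Since $G(\cdot,1)$ is increasing, $\alpha\ge0$. If $\alpha=0$, Theorem 1 at the point $(-c,1)$ forces $\beta=0$, and (8) follows from $A_3\ge0$.

Let $\alpha>0$. Near $t=1$ the level curves are graphs $u=u(t)$, and quasiconvexity means that $u(t)-ct^2$ is concave. Implicit differentiation at $t=1$ gives, for every real $u$,
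$$u''=-\frac{12\alpha u+30\beta}{3u^2+\alpha}-\frac{(4\alpha u+6\beta)(36\beta u-8\alpha^2)}{(3u^2+\alpha)^3}\le2c .$$
At $u=0$ and $u=-\sqrt\alpha$ this reads
$$\frac{9\beta}{\alpha}\le c,\qquad\frac52\sqrt\alpha-\frac{9\beta}\alpha+\frac{27\beta^2}{8\alpha^{5/2}}\le2c .$$
Hence $\sqrt\alpha\le\frac65c$ and $-\frac29\alpha c\le\beta\le\frac19\alpha c$. These inequalities give (8).

In the proof of Theorem 3 all the $w_a$ now equal 2, so no variable is discarded. For $F$ in (5), the quadratic form $c(y)=A_1(y)/3$ satisfies (8) at every $y$. It is therefore positive semidefinite with $c(e_a)>0$, and we rescale so that $c(e_a)=1$.

If no three variables are linked in $A_3$, then
$$A_3(y)=\sum_{a<a'}A_3(y_ae_a+y_{a'}e_{a'})-(m-2)\sum_aA_3(y_ae_a).$$
Average this identity over $y\in\{-1,1\}^m$. The mean of $c(y)$ is $m$, so the left side has mean at least $m^3$. The two numbers $c(e_a\pm e_{a'})$ are nonnegative with sum 4, so the mean of their cubes is at most 32. Therefore
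$$m^3\le\frac{13}5\cdot32\binom m2-m(m-2).$$
This is equivalent to $(m-1)(5m-198)\le0$, which fails for $m=40$. ■

For instance, let $n\ge120$ and $P=\sum_{i<j}P_{ij}(z_i,z_j)$, where the $P_{ij}$ are arbitrary polynomials of degree at most nine. If $P/\ell$ has no direction of constancy, both equivalences of [5] hold for it on $X$.

### 4.2 A power of a quadratic function over an affine one

**Example 1** For odd $k\ge3$, let $u=|z|^2-1$, $\ell=z_1+2$ and
$$f(z)=\frac{u^k}{\ell}\qquad\text{on } X=\{\ell>0\}.$$
We show that $f$ is strictly quasiconvex. Subscripts $v$ denote derivatives in a unit direction $v$.

For $\lambda\ge0$, the set $\{f\le\lambda\}$ is defined in $X$ by the convex inequality $\max(u,0)^k\le\lambda\ell$. For $\lambda<0$, it lies in the open unit ball. In that ball, $f_v=0$ implies $ku_v=u\beta$, where $\beta=v_1/\ell\in[-1,1]$, and then
$$\ell f_{vv}=(u^k)_{vv}=ku^{k-1}\Bigl(2+\frac{k-1}{k^2}\,u\beta^2\Bigr)>0 .$$
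So $f$ has no interior maximum on a segment in the ball, and these sublevel sets are convex too. Finally $f$ is constant on no segment, because $u^k-\lambda\ell$ has degree $2k$ on every line.

Every point of the unit sphere is a spurious critical point of order $k$, and the numerator has $\binom{n+k}k$ monomials. Thus the exponent in i) of Corollary 1 is exact for every odd $k$ with $3\le k\le d/2$. The case $k=3$ gives the following statement.

**Corollary 2** *Fix $d\ge6$. The least number of monomials of a function (3) which is strictly quasiconvex but not strictly pseudoconvex is $\Theta(n^3)$. The same holds for functions (6) which have no direction of constancy and are quasiconvex but not pseudoconvex on $X$.*

The uniform constant in (7) is lost at the same order, even among strictly pseudoconvex polynomials. For $u^3+\eta u$ with $\eta>0$, the choice $|z|=1$, $z'=0$ would force $\gamma_d\le2\eta/(1+\eta)$.

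### 4.3 Recognizing pseudoconvexity at the threshold

Let $r<n$, $s=(z_1,\dots,z_r)$ and $\varepsilon=10^{-3}$. Given polynomials $q_i(s)$ of degree at most two with $\sum_i\|q_i\|^2\le\varepsilon$, define
$$c=\sum_iq_i^2,\qquad u=|z|^2+|s|^4-2,\qquad f=\frac P\ell=\frac{u^3+uc^2}{1+\varepsilon z_1}.\tag{9}$$

**Theorem 7** *Function $f$ in (9) is strictly quasiconvex on $X=\{\ell>0\}$. It is pseudoconvex on $X$ if and only if the $q_i$ have no common zero with $|s|\le1$.*

*Proof.* Put $\sigma=\sqrt{u^2+c^2}$. We claim that, for every unit vector $v$,
$$\sigma>0,\quad f_v=0\qquad\Longrightarrow\qquad\ell f_{vv}=P_{vv}>0.\tag{10}$$

Let $\bar v=(v_1,\dots,v_r)$ and $\theta=\max\{1,|s||\bar v|\}$. Then $|\partial_vq_i|\le2\theta\|q_i\|$ and $|q_i\,\partial_v^2q_i|\le2\theta^2\|q_i\|^2$. Hence
$$|c_v|\le4\theta\sqrt{\varepsilon c},\qquad|c_{vv}|\le12\varepsilon\theta^2.$$
Also $u_{vv}\ge2\theta^2$. We have
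$$P_{vv}=(3u^2+c^2)u_{vv}+E+2u(c_v^2+cc_{vv}),\qquad E=6uu_v^2+4cc_vu_v .$$
The first term is at least $2\theta^2\sigma^2$. The last is at most $28\varepsilon\theta^2\sigma^2$ in absolute value, since $2|u|c\le\sigma^2$. It remains to bound $E$.

If $u>1$, then $c\le\varepsilon\max\{1,|s|^4\}\le3\varepsilon u\le u$. Minimizing over $u_v$ gives
$$E\ge-\frac{2c^2c_v^2}{3u}\ge-11\varepsilon\theta^2\sigma^2 .$$

If $u\le1$, then $|z|^2\le3$, $|u|\le2$ and $|\ell_v/\ell|\le2\varepsilon$. The equation $f_v=0$ reads
$$(3u^2+c^2)u_v=-2ucc_v+u\sigma^2\ell_v/\ell .$$
Hence $|u_v|\le|c_v|+2\varepsilon|u|\le5\theta\sqrt{\varepsilon\sigma}$, and $|E|\le230\varepsilon\theta^2\sigma^2$.

In both cases $P_{vv}\ge(2-258\varepsilon)\theta^2\sigma^2>0$, which proves (10).

If $c>0$ everywhere, (10) excludes interior maxima on segments, so $f$ is quasiconvex. In general, take $0<\eta<1$, replace each $q_i$ by $(1-\eta)q_i$, and add the constant polynomial $\eta\sqrt\varepsilon$ to the family. The new family is admissible and has $c>0$. Letting $\eta\to0$ shows that $f$ is quasiconvex. It is strictly quasiconvex because $P-\lambda\ell$ tends to $+\infty$ along every line.

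By (10), a critical point with $\sigma>0$ is a strict local minimizer, and hence a global one. A point with $\sigma=0$ belongs to $X$ and is critical, with value $0>f(0)$. So the spurious critical points are exactly the solutions of $u=c=0$. Since $r<n$, a solution exists if and only if the $q_i$ have a common zero with $|s|\le1$. Theorem 1 completes the proof. ■

**Corollary 3** *Consider functions (6) with rational coefficients, whose numerator has degree 12 and at most $10n^3$ monomials, and which are guaranteed to be strictly quasiconvex on $X$. Deciding whether such a function is pseudoconvex is coNP-hard. It is also hard for the universal theory of the reals.*

*Proof.* Deciding whether polynomials of degree at most two have a common zero in the unit ball is NP-hard: an instance $a_1,\dots,a_r$ of Partition is encoded by the polynomials $r^2s_i^2-1$ and $\sum_ia_is_i$. By Schaefer [12], the same problem is complete for the existential theory of the reals.

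Given such polynomials, multiply them by a rational constant so that $\sum_i\|q_i\|^2\le\varepsilon$, and form (9) with $n=(r+1)^4$. Then $u$ has at most $2n$ monomials and $c^2$ has at most $(r+1)^8=n^2$. So $P$ has at most $10n^3$ monomials, and it can be computed in polynomial time. The result follows from Theorem 7. ■

By ii) of Corollary 1, the same question always has a positive answer when the ratio has fewer than $c_{12}n^3$ monomials.

## References

[1] Ahmadi A.A., Olshevsky A., Parrilo P.A., Tsitsiklis J.N., (2013), "NP-hardness of deciding convexity of quartic polynomials and related problems", *Mathematical Programming*, vol. 137, pp. 453-476; arXiv:1012.1908.

[2] Arrow K.J., Enthoven A.C., (1961), "Quasi-concave programming", *Econometrica*, vol. 29, pp. 779-800.

[3] Borwein P., Erdélyi T., (1995), *Polynomials and Polynomial Inequalities*, Springer, New York.

[4] Cambini A., Crouzeix J.P., Martein L., (2002), "On the pseudoconvexity of a quadratic fractional function", *Optimization*, vol. 51, pp. 677-687.

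[5] Cambini R., Carosi L., (2001), "On generalized convexity of quadratic fractional functions", *Report* n. 213, Department of Statistics and Applied Mathematics, University of Pisa.

[6] Crouzeix J.P., Ferland J.A., (1982), "Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons", *Mathematical Programming*, vol. 23, pp. 193-205.

[7] Crouzeix J.P., Lindberg P.O., (1986), "Additively decomposed quasiconvex functions", *Mathematical Programming*, vol. 35, pp. 42-57.

[8] Debreu G., Koopmans T.C., (1982), "Additively decomposed quasiconvex functions", *Mathematical Programming*, vol. 24, pp. 1-38.

[9] Hinder O., Sidford A., Sohoni N., (2020), "Near-optimal methods for minimizing star-convex functions and beyond", in *Proceedings of the 33rd Conference on Learning Theory*, PMLR, vol. 125.

[10] Ledoux M., Talagrand M., (1991), *Probability in Banach Spaces*, Springer, Berlin.

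[11] Minsky M., Papert S., (1969), *Perceptrons*, MIT Press, Cambridge.

[12] Schaefer M., (2013), "Realizability of graphs and linkages", in *Thirty Essays on Geometric Graph Theory*, J. Pach ed., Springer, New York, pp. 461-482.

[13] Schaible S., (1995), "Fractional programming", in *Handbook of Global Optimization*, R. Horst and P.M. Pardalos eds., Kluwer, Dordrecht, pp. 495-608.
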